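\documentclass[times,final,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Stwo}{\mathcal S^2}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\e}{\mathsf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{t_{\mathrm b}}
\newcommand{\xb}{x_{\mathrm b}}
\newcommand{\Fin}{F_{\mathrm{in}}}
\newcommand{\uin}{u_{\mathrm{in}}}
\newcommand{\tf}{\tilde f}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\begin{document}
\begin{frontmatter}

\title{A Hadamard formula for shape optimization constrained by the
time-dependent nonlinear Boltzmann equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

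\begin{abstract}
Designing a channel or a body for a rarefied gas requires the derivative of an objective with respect to the domain. We prove that this derivative exists, and compute it, for the time-dependent nonlinear Boltzmann equation in a bounded $C^2$ domain whose movable walls reflect diffusely. The collision kernel has angular cutoff and at most hard-sphere growth. Neither convexity nor smallness is required. We assume $C^1$ data with Gaussian decay that are compatible with the boundary condition near the boundary, a terminal observable that vanishes there, and a Gaussian upper bound for the solution in the reference domain. The objective is then continuously Fr\'echet differentiable under $C^2$ perturbations of the walls, and one forward and one adjoint solution determine its gradient. The formula contains a curvature-weighted integral, over grazing velocities, of the product of the jumps of these two solutions. In a collisionless example this term is the whole gradient, while the pathwise derivative of the particle simulation is zero for every number of particles.
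\end{abstract}

\end{frontmatter}

\section{Introduction}

Micro-pumps, vacuum channels and satellites in low orbit operate where the mean free path is not small compared with the device. The gas then obeys the Boltzmann equation, and what an engineer controls most directly is the shape of the walls. A shape has infinitely many degrees of freedom, so one needs a way to obtain the entire gradient from a fixed number of kinetic solves.

Caflisch, Silantyev and Yang~\cite{CSY} provided one for parameters in the initial data of the spatially homogeneous equation with Maxwell molecules. They derived a continuous adjoint equation (optimize-then-discretize, OTD) and an adjoint of the direct simulation Monte Carlo (DSMC) method (discretize-then-optimize, DTO), and argued that the two give the same gradient. As further goals they named general kernels, the inhomogeneous equation and the shape of a flow channel. General kernels were taken up in~\cite{YSC}, and inhomogeneous flows in a fixed domain in~\cite{CCY}. The geometry itself has been optimized numerically, either by replacing the solid with a material density~\cite{Sato,Guan} or by differentiating a discretized boundary or mesh~\cite{YW,LW,ZWX}. We know of no proof that the objective of the continuous nonlinear problem is differentiable with respect to the domain.

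The obstacle is a lack of regularity. When gas flows around a body, the domain is not convex. The solution can then be discontinuous along rays tangent to the wall~\cite{Kim}, and bounded variation (BV) is the best regularity to be expected~\cite{GKTT}. The adjoint solution has jumps of the same kind. The usual derivation of a shape gradient multiplies the adjoint by a derivative of the state. Here this is the product of a discontinuous function and a measure, and both are singular at the grazing velocities of the wall being moved.

Our main result, Theorem~\ref{thm:main}, is that the objective is nevertheless $C^1$, with an explicit gradient. It covers hard spheres, large data, non-convex $C^2$ domains, variable wall temperature, and fixed inlets and outlets. The movable walls are diffuse, the data are $C^1$, Gaussian-bounded and compatible near the boundary, and the terminal observable vanishes near the boundary. The theorem holds on any finite time interval on which the solution in the reference domain has a Gaussian upper bound. The formula differentiates only two scalar functions on the wall, the incident flux and its adjoint. The discontinuities contribute one further term, which involves the positive part of the normal curvature. We also show that the agreement of OTD and pathwise DTO gradients does not extend to shapes: in a free-molecular example the pathwise derivative misses exactly this term.

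Two groups of earlier ideas enter. Our variation estimate cuts off a neighborhood of the singular rays and cancels the factor $1/|v\cdot n|$ against the flux measure, as Guo, Kim, Tonon and Trescases did in a fixed domain~\cite{GKTT}. We give a self-contained version in which the shape parameter is an additional variable. Second, silhouette terms are familiar in computer vision~\cite{GPS} and in differentiable rendering for linear light transport~\cite{LADL,Zhang}, where it is known that automatic differentiation omits them. Our curvature term is their counterpart for a nonlinear gas. The effect of hit-or-miss events on pathwise DSMC derivatives is also discussed in~\cite{CCY}.

Section~\ref{sec:background} sets up the problem, and Section~\ref{sec:adjoint} introduces the adjoint equation and states the theorem. Section~\ref{sec:stability} controls the dependence of both solutions on the domain, and Section~\ref{sec:derivation} derives the formula. Section~\ref{sec:dto} compares it with the pathwise adjoint, and Section~\ref{sec:conclusion} concludes. Two geometric lemmas are proved in the appendix.

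\section{Boltzmann equation in a variable domain}\label{sec:background}

This section collects what we need about the collision operator and the characteristics, and then describes the optimization problem. We write
\[
D=\partial_t+v\cdot\nabla_x,\qquad \langle\phi\rangle=\int_{\R^3}\phi\,dv,\qquad
\e_b(v)=e^{-b|v|^2},\qquad z_\pm=\max(\pm z,0).
\]

\subsection{The collision operator}

Let
\[
Q(f,h)=\int_{\R^3}\int_{\Stwo}q\,(f'h_1'-fh_1)\,d\sigma\,dv_1,\qquad
v',v_1'=\tfrac12(v+v_1)\pm\tfrac12|v-v_1|\sigma,
\]
where $h_1,h',h_1'$ are the values of $h$ at $v_1,v',v_1'$. The gain part is denoted by $Q^+$. The kernel $q$ is a Borel function of $|v-v_1|$ and the scattering angle, with
\begin{equation}\label{eq:kernel}
0\le q\le C(1+|v-v_1|).
\end{equation}
This includes the variable hard sphere models from Maxwell molecules to hard spheres. As in~\cite{CSY}, put
\[
L^*[f]\gamma=\iint q\,f_1(\gamma'+\gamma_1'-\gamma-\gamma_1)\,d\sigma\,dv_1 .
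\]
The collisional symmetries give
\begin{equation}\label{eq:dual}
\av{\gamma\,(Q(f,h)+Q(h,f))}=\av{h\,L^*[f]\gamma}.
\end{equation}

Fix $\beta>0$, let $E=\e_\beta$, and define the positive operator
\[
Ph=\iint q\,(E'h_1'+E_1'h'+Eh_1+E_1h)\,d\sigma\,dv_1 .
\]
Its transpose is $P^*\phi=\iint qE_1(\phi'+\phi_1'+\phi+\phi_1)\,d\sigma\,dv_1$. Conservation of energy gives $P(E\phi)=EP^*\phi$ and, for $h\ge0$,
\begin{equation}\label{eq:P}
P\e_b\le C(1+|v|)\e_b,\qquad
\av{e^{b|v|^2}Ph}\le C\av{(1+|v|)e^{b|v|^2}h},
\end{equation}
locally uniformly in $b\in(0,\beta)$.

\subsection{Domains and characteristics}

Let $d\in C^2(\R^3)$ be a positive constant outside a ball, with $\nabla d\ne0$ where $d=0$, and let $\Omega=\{d<0\}$. Every bounded $C^2$ domain has this form. Fix a compact \emph{design region} $Z\subset\R^3$. Let $X$ be the space of $C^2$ functions supported in $Z$, with the $C^2$ norm $\|\cdot\|$. The perturbed domains are
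\[
\Omega_\theta=\{d<\theta\},\qquad \theta\in X,\quad \|\theta\|\le\eps_0 .
\]
To first order the wall moves outward by $\theta/|\nabla d|$. We decrease $\eps_0$ when necessary, and constants do not depend on $\theta$. The outward normal is $n_\theta$, and the subscript is omitted when $\theta=0$. The nearest-point projection is a $C^1$ diffeomorphism of $\partial\Omega_\theta$ onto $\partial\Omega$. We use it to regard functions on $\partial\Omega_\theta$ as functions on $\partial\Omega$.

For $x\in\overline\Omega_\theta$ and $v\neq0$, let
\[
\tb=\sup\{\tau\ge0:\ x-\tau'v\in\Omega_\theta\text{ for }0<\tau'<\tau\},\qquad \xb=x-\tb v .
\]
We call $(\theta,x,v)$ \emph{regular} if $v\cdot n_\theta(\xb)<0$ and, in case $x\in\partial\Omega_\theta$, also $v\cdot n_\theta(x)\ne0$. A \emph{chord} is a component of the intersection of an oriented line with $\Omega_\theta$. We use four standard facts.
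\begin{itemize}
\item[(G1)] By the implicit function theorem, the regular triples form a relatively open set on which $\tb$ is continuous. If $\theta=sV$ with $\|V\|\le1$, then $\tb$ is $C^1$ there and $|\nabla_{s,x}\tb|\le C/|v\cdot n_\theta(\xb)|$.
\item[(G2)] For \emph{every} $\theta$ and $x\in\overline\Omega_\theta$, almost every $v$ is regular. This is Sard's theorem for the map $y\mapsto(x-y)/|x-y|$ on $\partial\Omega_\theta\setminus\{x\}$; see~\cite{Guo}.
\item[(G3)] By Taylor's formula, the time needed to traverse a chord with endpoint $x$ is at least $c\,|v\cdot n_\theta(x)|/|v|^2$.
\item[(G4)] For each $v\ne0$, almost every line parallel to $v$ meets $\partial\Omega_\theta$ transversally. By Fubini's theorem, $x\mapsto\xb$ carries $(v\cdot n_\theta)_+dS$ to $(v\cdot n_\theta)_-dS$, and
\[
\int_{\Omega_\theta}\phi\,dx=\int_{\partial\Omega_\theta}(v\cdot n_\theta)_+\int_0^{\tb}\phi(x-\tau v)\,d\tau\,dS .
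\]
\end{itemize}

For $x\in\partial\Omega$ and $v\cdot n(x)=0$, define
\[
\kappa(x,v)=-\frac{\nabla^2d(x)(v,v)}{|\nabla d(x)|}.
\]
This is $|v|^2$ times the normal curvature in the direction $v$. It is positive when the wall curves away from the gas; on a spherical obstacle of radius $R$ it equals $|v|^2/R$. The following two lemmas are proved in the appendix.

\begin{lemma}\label{lem:tube}
Let $\|V\|\le1$. For $\omega\in\Stwo$, let $\Sigma_\omega$ be the closed set of $(s,x)$ with $|s|\le\eps_0$ and $x\in\overline\Omega_{sV}$ for which $(sV,x,\omega)$ is not regular. Let $\Sigma_\omega^\eta$ be its $\eta$-neighborhood in $\R^4$. For every $|s|\le\eps_0$,
\[
\int_{\Stwo}\bigg(\int_{\Omega_{sV}}1_{\Sigma^\eta_\omega}(s,x)\,dx
+\int_{\partial\Omega_{sV}}1_{\Sigma^\eta_\omega}(s,x)\,(\omega\cdot n_{sV})_+\,dS\bigg)d\omega\le C\eta .
\]
\end{lemma}

\begin{lemma}\label{lem:bitangent}
For almost every $(x,v)$ in the tangent bundle of $\partial\Omega$ with $\kappa(x,v)\ne0$, the line $x+\R v$ is tangent to $\partial\Omega$ at no other point.
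\end{lemma}

\subsection{The optimization problem}

The state $f_\theta(t,x,v)$ solves
\begin{equation}\label{eq:forward}
\begin{gathered}
Df_\theta=Q(f_\theta,f_\theta)\quad\text{in }(0,T)\times\Omega_\theta\times\R^3,\qquad f_\theta|_{t=0}=f^0,\\
f_\theta=\Fin+j_\theta M\quad\text{for }x\in\partial\Omega_\theta,\ v\cdot n_\theta<0,\qquad
j_\theta=\av{f_\theta\,(v\cdot n_\theta)_+}.
\end{gathered}
\end{equation}
Here $M$ is the re-emission profile and $\Fin$ a prescribed inflow, so $M=0$ at an inlet or outlet. Solutions are understood along characteristics. Thus $Du=S$, with initial value $u^0$ and inflow $F$, means $u=u^0(x-tv,v)1_{t<\tb}+\cT(S,F)$, where
\begin{equation}\label{eq:T}
\cT(S,F)(t,x,v)=F(t-\tb,\xb,v)+\int_0^{\tb}S(t-\tau,x-\tau v,v)\,d\tau
\end{equation}
and $S$ and $F$ are taken to be zero at negative times. The objective is
\begin{equation}\label{eq:J}
J(\theta)=\int_{\Omega_\theta}\av{r\,f_\theta(T)}\,dx+\int_0^T\!\!\int_{\Omega_\theta}\av{\ell\,f_\theta}\,dx\,dt .
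\end{equation}
All data are given for $x\in\R^3$ and do not depend on $\theta$. We make four assumptions.
\begin{itemize}
\item[(A1)] The functions $f^0,\Fin,M,r,\ell$ and their first derivatives in $(t,x)$ are continuous. The first three are nonnegative and, together with these derivatives, bounded by $C\e_{2\beta}$. The last two and their derivatives are bounded by a polynomial in $|v|$.
\item[(A2)] For $x$ in a neighborhood of $\partial\Omega$, all $v$ and all $\omega\in\Stwo$, we have $r=0$ and
\[
f^0=\Fin|_{t=0}+\av{f^0\,(v\cdot\omega)_+}\,M|_{t=0}.
\]
\item[(A3)] For $x\in Z$ the wall is diffuse: $\Fin=0$ and $M=(2\pi T_w^2)^{-1}e^{-|v|^2/2T_w}$ with $T_w=T_w(t,x)>0$. In particular $\langle M(v\cdot\omega)_-\rangle=1$ for all $\omega\in\Stwo$.
\item[(A4)] For $\theta=0$, problem~\eqref{eq:forward} has a solution $f$ with $0\le f\le K_0\e_{2\beta}$ on $[0,T]$.
\end{itemize}
At a diffuse wall, (A2) says that the gas next to the wall starts at rest at the wall temperature, with arbitrary density. The number $\beta$ may be as small, and $K_0$ as large, as we like. After decreasing $\beta$ if necessary, (A4) holds for short times by Remark~\ref{rem:short}. It holds for all times near equilibrium in a smooth closed isothermal vessel~\cite{Guo}.

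\section{Continuous adjoint equation and the shape gradient}\label{sec:adjoint}

The adjoint problem in the reference domain is
\begin{equation}\label{eq:adjoint}
\begin{gathered}
-D\gamma=L^*[f]\gamma+\ell,\qquad \gamma|_{t=T}=r,\\
\gamma=g\quad\text{for }x\in\partial\Omega,\ v\cdot n>0,\qquad g=\av{\gamma M\,(v\cdot n)_-}.
\end{gathered}
\end{equation}
Our sign is opposite to that of~\cite{CSY}. Thus $\gamma$ is the value of one additional particle, and $g(t,x)$ is the value of a particle that is about to strike the wall.

At a wall point with $v\cdot n=0$ and $\kappa(x,v)>0$, the tangent line lies in the gas on both sides of $x$. There the formulas along characteristics assign the values
\[
f(t,x,v)=\lim_{\tau\downarrow0}f(t-\tau,x-\tau v,v),\qquad
\gamma(t,x,v)=\lim_{\tau\downarrow0}\gamma(t+\tau,x+\tau v,v).
\]
With $dv$ denoting area in the tangent plane, define the \emph{curvature term}
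\begin{equation}\label{eq:C}
\cC(t,x)=\int_{v\cdot n(x)=0}\kappa(x,v)_+\,(f-jM)\,(\gamma-g)\,dv .
\end{equation}

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:kernel} and (A1)--(A4).
\begin{itemize}
\item[(i)] For all $\theta$ in a neighborhood of $0$ in $X$, problem~\eqref{eq:forward} has a unique nonnegative solution with a Gaussian upper bound on $[0,T]$. On this neighborhood $J$ is continuously Fr\'echet differentiable.
\item[(ii)] Problem~\eqref{eq:adjoint} has a unique solution such that $|\gamma|\le C_be^{b|v|^2}$ for every $b>0$. The functions $j$ and $g$ are continuous and of bounded variation on $[0,T]\times\partial\Omega$.
\item[(iii)] For $\theta\in X$ and $a=\theta/|\nabla d|$,
\begin{equation}\label{eq:hadamard}
J'(0)\theta=\int_{(0,T)\times\partial\Omega}a\,G+\int_{\partial\Omega}a\,g(0,x)\,\langle f^0\rangle\,dS,
\end{equation}
where $G$ is the finite measure
\begin{equation}\label{eq:G}
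G=\av{f\,(\ell+Dg)}+\av{(\gamma-g)\,\big(Q(f,f)-D(jM)\big)}+\cC .
\end{equation}
\end{itemize}
\end{theorem}

In~\eqref{eq:G}, $j$ and $g$ are extended constantly along normals, so only their time and tangential derivatives occur. These derivatives are measures, and their coefficients are continuous velocity moments. The other terms are densities with respect to $dt\,dS$.

The curvature term has a simple meaning. If an obstacle grows by a thickness $\eps$, it intercepts the particles that used to miss it by less than $\eps$. Their flux is $\eps\kappa_+f$ per unit wall area and tangential velocity, and the value of each changes from $\gamma$ to $g$. The wall emits onto the same rays with density $jM$. The term vanishes when $\Omega$ is convex.

\begin{remark}\label{rem:wall}
Time-weighted force and heat transfer are covered. Let $\psi=c_0+c_1\cdot v+c_2|v|^2$, with compactly supported $C^2$ coefficients in $(t,x)$ that vanish at $t=T$. Since $\langle\psi\,Q(f_\theta,f_\theta)\rangle=0$,
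\[
\int_0^T\!\!\int_{\partial\Omega_\theta}\av{\psi f_\theta\,v\cdot n_\theta}
=\int_0^T\!\!\int_{\Omega_\theta}\av{f_\theta D\psi}+\int_{\Omega_\theta}\av{\psi(0)f^0}.
\]
The derivative of the left side is therefore~\eqref{eq:hadamard} for $\ell=D\psi$ and $r=0$, plus $\int_{\partial\Omega}a\langle\psi(0)f^0\rangle\,dS$. The chain rule then handles smooth functions of finitely many such objectives, for example a least-squares misfit.
\end{remark}

\section{Dependence of the forward and adjoint solutions on the domain}\label{sec:stability}

We prove two kinds of stability. Velocity averages converge uniformly as $\theta\to0$, and the solutions are Lipschitz in $\theta$ with values in $L^1$. The remainders in Section~\ref{sec:derivation} are bounded by a product of one estimate of each kind.

\subsection{A common form for the two equations}

Consider the problem
\begin{equation}\label{eq:common}
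Du=N[u],\qquad u|_{t=0}=u^0,\qquad u=\uin+mj\ \text{ for }v\cdot n_\theta<0,\qquad
j=\cJ u:=\av{m_*u\,(v\cdot n_\theta)_+},
\end{equation}
in two cases.

\emph{Forward case.} For a constant $K\ge K_0$ to be chosen, put
\[
\cE(t,v)=e^{-\beta(2-t/T)|v|^2},\qquad \Pi u=\min(u_+,K\cE),\qquad N[u]=Q(\Pi u,\Pi u),
\]
and take $(u^0,\uin,m,m_*)=(f^0,\Fin,M,1)$.

\emph{Adjoint case.} This case is considered after the forward case has produced $0\le f_\theta\le KE$. Let $\gamma_\theta$ and $g_\theta$ denote the unknowns of~\eqref{eq:adjoint} in $\Omega_\theta$, with coefficient $f_\theta$. Put $u(t,x,v)=E(v)\gamma_\theta(T-t,x,-v)$. Then~\eqref{eq:common} holds with
\[
N[u]=E\,(L^*[f_\theta]\gamma_\theta+\ell),\qquad (u^0,\uin,m,m_*)=(Er,0,E,M/E),
\]
where the right sides are evaluated at $(T-t,x,-v)$.

In both cases $u^0$, $\uin$, $m$, $N[0]$ and their first derivatives in $(t,x)$ are bounded by $C_b\e_b$ for every $b<\beta$. The function $m_*$ and its first derivatives in $(t,x)$ are bounded. Moreover,
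\begin{equation}\label{eq:NLip}
|N[u]-N[\hat u]|\le KP|u-\hat u| .
\end{equation}
Let $\bar u=u^0(x-tv,v)$. Starting from $(\bar u,\cJ\bar u)$, we iterate the map $(u,j)\mapsto(u^+,j^+)$ given by
\begin{equation}\label{eq:iteration}
u^+=\bar u+\cT(0,\uin-\bar u)+\cT(N[u],mj),\qquad j^+=\cJ u^+ .
\end{equation}
The iterates are Borel functions, defined at every point with $v\neq0$.

To absorb the growth of $q$ we use the classical device of a Gaussian weight that decreases in time; see~\cite{CIP}. For $0<b_1<b_2<\beta$ and $\lambda\ge1$, let
\[
\Lambda(v)=\lambda+(b_2-b_1)|v|^2/T,\qquad w(t,v)=e^{b_2|v|^2-\Lambda t}.
\]
Below, $C$ is independent of $\lambda$, and $\delta_\lambda$ denotes any quantity that tends to zero as $\lambda\to\infty$. For example, $1+|v|\le\delta_\lambda\Lambda$.

\subsection{Existence and continuity}

\begin{proposition}\label{prop:exist}
The iterates converge to a solution of~\eqref{eq:common}. They and their limit are bounded by $C_b\e_b$ for every $b<\beta$, and the solution is unique up to null sets in this class. The functions $u$ and $N[u]$ are continuous in $(\theta,t,x,v)$ at regular points, and $j$ is continuous in $(\theta,t,x)$.
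\end{proposition}

\begin{proof}
Put $\|u\|_w=\sup w|u|$ and $\|j\|_\lambda=\sup e^{-\lambda t}|j|$. Since $w(t)=e^{-\Lambda\tau}w(t-\tau)$, formula~\eqref{eq:T} gives
\[
\|\cT(S,mj)\|_w\le\|S/\Lambda\|_w+C\|j\|_\lambda,\qquad \|\cJ u\|_\lambda\le C\|u\|_w .
\]
By (G3),
\begin{equation}\label{eq:wallsmall}
\|\cJ\cT(0,mj)\|_\lambda\le C\|j\|_\lambda\,
\av{\e_{b_1}e^{-c\lambda|v\cdot n_\theta|/|v|^2}(v\cdot n_\theta)_+}\le\delta_\lambda\|j\|_\lambda .
\end{equation}
Together with~\eqref{eq:P} and~\eqref{eq:NLip}, this shows that differences $(\Delta u,\Delta j)$ satisfy
\[
\|\Delta u^+\|_w\le\delta_\lambda\|\Delta u\|_w+C\|\Delta j\|_\lambda,\qquad
\|\Delta j^+\|_\lambda\le\delta_\lambda\big(\|\Delta u\|_w+\|\Delta j\|_\lambda\big).
\]
For large $\lambda$ the map is a contraction in the norm $\|u\|_w+3C\|j\|_\lambda$, uniformly in $\theta$. The iterates do not depend on $b_1,b_2$, so all the stated bounds follow. By (G4) the same estimates hold for essential suprema, which gives uniqueness.

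It remains to see that the iteration preserves continuity. Write $v_1=v-z$ in the collision integrals, so that $q$ does not depend on $v$. For fixed $v$ and $\sigma$, the maps $z\mapsto v_1,v',v_1'$ have nonzero Jacobian almost everywhere. By (G2), all three velocities are regular for almost every $(z,\sigma)$. Dominated convergence shows that $N[u]$ is continuous at regular points. It also shows that $Q^+(\Pi u,\Pi u)$ is continuous everywhere.

If $(\theta,x,v)$ is regular, so is $(\theta,x-\tau v,v)$ for $0<\tau<\tb$. Hence (G1) and~\eqref{eq:T} give the continuity of $u^+$ at regular points. There is no jump at $t=\tb$, because every iterate has $j|_{t=0}=\langle m_*u^0(v\cdot n_\theta)_+\rangle$, and so $\uin+mj-\bar u$ vanishes at $t=0$ by (A2). Finally, $j^+$ is continuous by (G2) and dominated convergence.
\end{proof}

\begin{proposition}\label{prop:trunc}
In the forward case one can choose $K$, and then $\eps_0$, so that $0\le u\le K\cE$. Hence $f_\theta=u$ solves~\eqref{eq:forward}, and it is the only nonnegative solution with a Gaussian upper bound.
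\end{proposition}

\begin{proof}
Where $u<0$ we have $Du=Q^+(\Pi u,\Pi u)\ge0$. Therefore $u_-\le\cT(0,Mj_-)$ and $j_-\le\cJ\cT(0,Mj_-)$. By~\eqref{eq:wallsmall}, $j_-=0$, and so $u\ge0$.

In the rest of the proof, constants do not depend on $K$. Let $S=Q^+(\Pi u,\Pi u)$. Conservation of energy gives $S\le CK^2(1+|v|)\cE$. At $\theta=0$, uniqueness gives $u=f$, so that $S\le CK_0^2(1+|v|)\cE$. Use the first bound for $|v|>K^2$. On the compact set $|v|\le K^2$ use the second bound and the continuity of $S$. For $\eps_0$ small, depending on $K$, we obtain $S\le C_1(1+|v|)^2\cE$. Also
\begin{equation}\label{eq:Eint}
\int_0^t(1+|v|)^2\cE(t',v)\,dt'\le CT\,\cE(t,v).
\end{equation}
Dropping the loss term now gives $u\le C_2\cE+\cT(0,Mj)$. Apply $\cJ$ and use~\eqref{eq:wallsmall} to get $j\le C_3$, and then $u\le C_4\cE$. Take $K=\max(K_0,C_4)$.

Any two nonnegative solutions with Gaussian bounds solve a common truncated problem, with a smaller $\beta$ and a larger $K$. Hence they agree.
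\end{proof}

\begin{remark}\label{rem:short}
Without (A4), the first bound on $S$ and~\eqref{eq:Eint} give $u\le C(1+TK^2)\cE$ for small $T$. This is at most $K\cE$ if $K=2C$ and $T\le K^{-2}$. So a solution with a Gaussian bound always exists for a short time.
\end{remark}

We record two consequences. Let $(\theta_k,t_k,x_k)\to(0,t,x)$, with $x_k\in\overline\Omega_{\theta_k}$.
\begin{itemize}
\item[(C1)] For almost every $v$, the values of $f_{\theta_k}$, $\gamma_{\theta_k}$, $Q(f_{\theta_k},f_{\theta_k})$ and $L^*[f_{\theta_k}]\gamma_{\theta_k}$ at $(t_k,x_k,v)$ converge to the corresponding values for $\theta=0$ at $(t,x,v)$. The exceptional set depends only on $x$. By compactness, velocity averages converge uniformly in $(t,x)$.
\item[(C2)] Let $0<t<T$, $x\in\partial\Omega$, $v\cdot n(x)=0$ and $\kappa(x,v)>0$. Suppose that $x+\R v$ has no other point of tangency. If $v_k\to v$ and $\tb(\theta_k,x_k,v_k)$ stays bounded away from zero, then $f_{\theta_k}(t_k,x_k,v_k)\to f(t,x,v)$. The same holds for $\gamma$, with the forward exit time.
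\end{itemize}
For (C2), note that $(0,x-\tau v,v)$ is regular for small $\tau>0$, and that moving back by $\tau$ along the rays changes all values by $O(\tau)$.

\subsection{Bounded variation, with the shape as a variable}

Fix $V\in X$ with $\|V\|\le1$ and an open interval $I\subset(-\eps_0,\eps_0)$. Let $\theta=sV$ with $s\in I$. In this subsection $\nabla$ is the gradient in $(s,t,x)$. Take $b_1=\beta/4$ and $b_2=\beta/2$, and put
\[
[u]=\int_{\R^3}\int_{\{s\in I,\ 0<t<T,\ x\in\Omega_{sV}\}}w\,d|\nabla u(\cdot,v)|\,dv,\qquad
[j]_\partial=\int_{I\times(0,T)\times\partial\Omega}e^{-\lambda t}\,d|\nabla j| .
\]
Both seminorms are lower semicontinuous under $L^1$ convergence.

\begin{lemma}\label{lem:BV}
Suppose that $|S|\le A\e_{3\beta/4}$, $|j|\le A$, and that $m$ is $C^1$ in $(t,x)$ with $|m|+|\nabla m|\le C\e_{3\beta/4}$. Then $u=\cT(S,mj)$ satisfies
\begin{equation}\label{eq:BVlin}
[\Lambda u]\le C[S]+C[j]_\partial+C_\lambda A|I|,\qquad
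[\cJ u]_\partial\le C[S]+\delta_\lambda[j]_\partial+C_\lambda A|I| .
\end{equation}
\end{lemma}

\begin{proof}
Let $U=\cT(S_1,F_1)$ with $S_1,F_1\ge0$. Integrating $D(wU)+\Lambda wU=wS_1$ along chords and using (G4), we find
\begin{equation}\label{eq:L1}
\int w\Lambda U+\int_\partial wU(v\cdot n_\theta)_+\le\int wS_1+\int_\partial wF_1(v\cdot n_\theta)_- .
\end{equation}
The integrals run over all variables, with $x\in\partial\Omega_\theta$ in $\int_\partial$. If only the second term on the left is to be bounded, (G3) allows the additional factor $e^{-c\lambda|v\cdot n_\theta|/|v|^2}$ in the last integral.

Extend $S$ by zero to $x\notin\Omega_\theta$, and extend $S$ and $j$ by zero to $t<0$. This adds at most $C_\lambda A|I|$ to their variations. Mollify them in $(s,t,x)$ on a slightly smaller $s$-interval, using a partition of unity for $j$. In time, average only over the past. Since $w$ decreases in $t$, the weighted variations remain bounded by $C[S]+C_\lambda A|I|$ and $C[j]_\partial+C_\lambda A|I|$. By~\eqref{eq:L1}, $u$ and $\cJ u$ depend continuously on the data in $L^1$. By lower semicontinuity, we may therefore assume that $S$ and $j$ are $C^1$ in $(s,t,x)$ and vanish for $t\le0$.

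At regular points we can differentiate~\eqref{eq:T}. By (G1),
\[
|\nabla u|\le C\,\cT\Big(|\nabla S|,\ \frac{1+|v|}{|v\cdot n_\theta|}\,\e_{3\beta/4}\,\big(|\nabla j|+A\big)\Big).
\]
In~\eqref{eq:L1} the flux measure cancels the singular factor. Since
\[
\av{(1+|v|)\,\e_{\beta/4}\,e^{-c\lambda|v\cdot n_\theta|/|v|^2}}\le\delta_\lambda,
\]
the integrals $\int w\Lambda|\nabla u|$ and $\int_\partial w|\nabla u|(v\cdot n_\theta)_+$, taken over the regular points, are bounded by the two right sides of~\eqref{eq:BVlin}.

To account for the jumps, let
\[
\chi_\eta=\min\Big\{1,\ \big(\eta^{-1}\operatorname{dist}((s,x),\Sigma_{v/|v|})-1\big)_+\Big\}.
\]
For each $v\ne0$, the function $\chi_\eta u$ is locally Lipschitz up to the wall. We have $|u|\le CA\e_{3\beta/4}$, and $|\nabla\chi_\eta|\le1/\eta$ with support in $\Sigma^{3\eta}_{v/|v|}$. Lemma~\ref{lem:tube} gives
\[
\int w\Lambda|u||\nabla\chi_\eta|+\int_\partial w|u||\nabla\chi_\eta|(v\cdot n_\theta)_+\le C_\lambda A|I|,
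\]
where on the wall only derivatives along $\{(s,x):x\in\partial\Omega_{sV}\}$ are meant. In $\cJ(\chi_\eta u)$, derivatives of $m_*(v\cdot n_\theta)_+$ are bounded by $C|v|$ and contribute at most $C_\lambda A|I|$. Hence~\eqref{eq:BVlin} holds for $\chi_\eta u$. Let $\eta\to0$.
\end{proof}

\begin{proposition}\label{prop:Lip}
The variations of $j_\theta$ and $g_\theta$ on $(0,T)\times\partial\Omega$ are bounded uniformly in $\theta$. Moreover,
\begin{equation}\label{eq:Lip}
\int_0^T\!\!\int_{\Omega\cap\Omega_\theta}\av{e^{\beta|v|^2/4}|f_\theta-f|}\,dx\,dt
+\int_0^T\!\!\int_{\partial\Omega}|j_\theta-j|\,dS\,dt\le C\|\theta\| .
\end{equation}
\end{proposition}

\begin{proof}
We show, first in the forward and then in the adjoint case, that
\begin{equation}\label{eq:slab}
[\Lambda u]+[j]_\partial\le C_\lambda|I|
\end{equation}
for a suitable $\lambda$, uniformly in $I$ and $V$.

Let $u$ be an iterate, and let $\Delta$ denote the difference between two points $(s,t,x)$ at distance $\eta$. In the forward case, bilinearity gives
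\[
|\Delta N[u]|\le KP|\Delta u|+C\eta\,\e_{3\beta/4}.
\]
In the adjoint case the bound $|u|\le C\e_{7\beta/8}$ leads to the same inequality with the extra term
\[
C\e_{3\beta/4}\av{e^{\beta|v|^2/4}|\Delta f_\theta|},
\]
taken at reversed times. This term is controlled by~\eqref{eq:slab} for the forward case. Take difference quotients, backward in time, and use the second inequality in~\eqref{eq:P}. In both cases
\[
[N[u]]\le C[(1+|v|)u]+C_\lambda|I|\le\delta_\lambda[\Lambda u]+C_\lambda|I| .
\]

Apply Lemma~\ref{lem:BV} to~\eqref{eq:iteration}. The term $\cT(0,\uin-\bar u)$ is the case $m=\uin-\bar u$, $j=1$. We obtain
\[
[\Lambda u^+]\le\delta_\lambda[\Lambda u]+C[j]_\partial+C_\lambda|I|,\qquad
[j^+]_\partial\le\delta_\lambda\big([\Lambda u]+[j]_\partial\big)+C_\lambda|I| .
\]
For large $\lambda$, each step multiplies $[\Lambda u]+3C[j]_\partial$ by at most $1/2$ and adds at most $C_\lambda|I|$. The starting pair satisfies~\eqref{eq:slab}. Hence all iterates do, with a common constant, and so does the limit.

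By Proposition~\ref{prop:exist}, $u1_{\Omega_{sV}}$ and $j$ are continuous in $s$ with values in the corresponding $L^1$ spaces. The $s$-derivative in~\eqref{eq:slab} therefore shows that they are Lipschitz in $s$. Taking $V=\theta/\|\theta\|$ gives~\eqref{eq:Lip}. Since $I$ is arbitrary, the other derivatives bound the variation of $j$ in $(t,x)$ for almost every $s$. Lower semicontinuity extends this bound to every $s$.
\end{proof}

This proves part (ii) of Theorem~\ref{thm:main} and the first sentence of part (i).

\section{Derivation of the Hadamard formula}\label{sec:derivation}

Let $\theta\to0$ along a sequence in $X\setminus\{0\}$, and put $\eps=\|\theta\|$. By the Arzel\`a--Ascoli theorem we may pass to a subsequence along which $\theta/\eps$ converges uniformly. Let $a$ be the limit of $\theta/(\eps|\nabla d|)$ on $\partial\Omega$. Since $G$ is a finite measure, Fr\'echet differentiability at $0$ and part (iii) follow if $(J(\theta)-J(0))/\eps$ tends to the right side of~\eqref{eq:hadamard}.

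We first write the increment as integrals over the thin region between the two walls. We then pass to the limit in each of them. Throughout, $A_T$ stands for $(0,T)\times A$.

\subsection{An identity for the increment}

Extend $j$ and $g$ constantly along normals near $\partial\Omega$, and cut them off farther away. Put
\[
F=\Fin+jM,\qquad \tf_\theta=f_\theta-F,\qquad \tf=f-F,\qquad \tg=\gamma-g .
\]
Note that $F$ contains the unperturbed flux. On $\partial\Omega$ the boundary conditions give
\begin{equation}\label{eq:bc}
\tf=0\ \text{ for }v\cdot n<0,\qquad \tg=0\ \text{ for }v\cdot n>0,\qquad
\av{\tg M(v\cdot n)_-}=0\ \text{ for }x\in Z .
\end{equation}
By (A1) and (A2), near $\partial\Omega$ we have
\begin{equation}\label{eq:ends}
g(T)=\tg(T)=0,\qquad |f^0-F(0)|\le C\operatorname{dist}(x,\partial\Omega)\,\e_{2\beta}.
\end{equation}
Let $O=\Omega\cap\Omega_\theta$, $A^+=\Omega_\theta\setminus\overline\Omega$ and $A^-=\Omega\setminus\overline\Omega_\theta$. Define the \emph{crossing terms}
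\[
I^+=\int_{(\partial\Omega\cap\Omega_\theta)_T}\av{\tg\tf_\theta\,(v\cdot n)_-},\qquad
I^-=\int_{(\partial\Omega_\theta\cap\Omega)_T}\av{\tg\tf_\theta\,(v\cdot n_\theta)_+}.
\]

\begin{lemma}\label{lem:identity}
We have $J(\theta)-J(0)=\Delta^++\Delta^-+o(\eps)$, where
\begin{align*}
\Delta^+&=\int_{A^+_T}\av{f_\theta(\ell+Dg)}+\int_{A^+}g(0)\langle f^0\rangle+I^+,\\
\Delta^-&=\int_{A^-_T}\av{\gamma\,Q(f,f)+\tg\,DF+F\,D\tg}-\int_{A^-}g(0)\langle f^0\rangle-I^- .
\end{align*}
\end{lemma}

\begin{proof}
Write $\Gamma_B(\phi)=\int_{(\partial B)_T}\langle\phi\,v\cdot n_B\rangle$, where $n_B$ is the outward normal of $B$. We apply Green's formula by integrating along lines with direction $(1,v)$. The functions $f_\theta$ and $\gamma$ are Lipschitz along chords. For each $v$, the restrictions of $j$ and $g$ to almost every line are continuous and BV, and their derivatives integrate over the lines to the measures $Dj$ and $Dg$. This is the slicing theorem for BV functions~\cite[Section~3.11]{AFP}. The ordinary product rule therefore applies.

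Let $h=f_\theta-f$. By~\eqref{eq:dual},
\[
\av{D(\gamma f_\theta)}=\av{\gamma\,(Q(h,h)-Q(f,f))}-\av{\ell f_\theta}\qquad\text{in }O_T .
\]
Integrate over $O_T$ and subtract the same identity for $\theta=0$. Since $r=0$ on $A^\pm$,
\begin{equation}\label{eq:inc}
\begin{aligned}
J(\theta)-J(0)={}&\int_{A^+_T}\av{\ell f_\theta}+\int_{A^-_T}\av{\gamma Q(f,f)}-\int_{A^-}\av{\gamma(0)f^0}\\
&+\int_{O_T}\av{\gamma Q(h,h)}-\Gamma_O(\gamma f_\theta)+\Gamma_\Omega(\gamma f).
\end{aligned}
\end{equation}
Split $\gamma f_\theta=gf_\theta+\tg F+\tg\tf_\theta$. Green's formula, conservation of mass, \eqref{eq:bc} and~\eqref{eq:ends} give
\begin{align*}
\Gamma_O(gf_\theta)&=\Gamma_{\Omega_\theta}(gf_\theta)-\int_{A^+_T}\av{f_\theta Dg}-\int_{A^+}g(0)\langle f^0\rangle,\\
\Gamma_O(\tg F)&=\Gamma_\Omega(\tg F)-\int_{A^-_T}\av{D(\tg F)}-\int_{A^-}\av{\tg(0)f^0}+O(\eps^2),\\
\Gamma_\Omega(\gamma f)&=\Gamma_\Omega(gf)+\Gamma_\Omega(\tg F).
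\end{align*}

It remains to evaluate $\Gamma_{\Omega_\theta}(gf_\theta)-\Gamma_\Omega(gf)+\Gamma_O(\tg\tf_\theta)$. On $\partial\Omega\cap\partial\Omega_\theta$ the normals agree almost everywhere, and the integrand is
\[
\av{\gamma h\,v\cdot n}=g\,(j_\theta-j)-(j_\theta-j)\av{\gamma M(v\cdot n)_-}=0 .
\]
The rest of the two boundaries lies in $Z$. There the net mass flux vanishes, so the first two terms contribute nothing. The third contributes $I^--I^+-\mathcal R$, where
\[
\mathcal R=\int_{(\partial\Omega_\theta\cap\Omega)_T}(j_\theta-j)\av{\tg M(v\cdot n_\theta)_-}.
\]
Substitution in~\eqref{eq:inc} gives the claimed identity, with remainder $\mathcal R+\int_{O_T}\langle\gamma Q(h,h)\rangle+O(\eps^2)$.

The velocity average in $\mathcal R$ tends to zero uniformly, by (C1) and~\eqref{eq:bc}. So $\mathcal R=o(\eps)$ by~\eqref{eq:Lip}. Finally, $|\gamma|\le Ce^{\beta|v|^2/8}$ implies
\[
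\big|\av{\gamma Q(h,h)}\big|\le C\av{e^{\beta|v|^2/4}|h|}^2 .
\]
One factor on the right tends to zero uniformly by (C1), and the other has integral $O(\eps)$ by~\eqref{eq:Lip}.
\end{proof}

\subsection{Integrals over the layer}\label{sec:layer}

Use the coordinates $y=x+\eps\rho\,n(x)$, with $x\in\partial\Omega$. On $A^\pm$ the variable $\rho$ is bounded. For $\rho\ne0,a(x)$, the indicators of $A^+$ and $A^-$ tend to those of $\{0<\rho<a(x)\}$ and $\{a(x)<\rho<0\}$.

Because $j$ and $g$ are constant along normals, each of the measures $dt\,dy$, $\nabla_{t,y}j$ and $\nabla_{t,y}g$ is the product of $\eps\,d\rho$ and the corresponding fixed measure on $(\partial\Omega)_T$. This holds up to a scalar or matrix factor that tends uniformly to the identity.

By (C1), the coefficients of these measures converge for every $(t,x)$ and almost every $(\rho,v)$. They are bounded by a Gaussian in $v$. Since no point $(t,x)$ is excluded, dominated convergence applies even to the singular parts of $\nabla j$ and $\nabla g$. Hence
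\begin{equation}\label{eq:layer}
\begin{aligned}
\frac{\Delta^+-I^+}{\eps}&\to\int_{(\partial\Omega)_T}a_+\av{f(\ell+Dg)}+\int_{\partial\Omega}a_+g(0)\langle f^0\rangle,\\
\frac{\Delta^-+I^-}{\eps}&\to\int_{(\partial\Omega)_T}a_-\av{\gamma Q(f,f)+\tg DF+FD\tg}-\int_{\partial\Omega}a_-g(0)\langle f^0\rangle .
\end{aligned}
\end{equation}
Here and below, on the wall we use the notation
\[
D\tf=Q(f,f)-DF,\qquad D\tg=-L^*[f]\gamma-\ell-Dg .
\]

\subsection{The crossing terms and the curvature}

\begin{lemma}\label{lem:cross}
We have
\[
\frac{I^+}{\eps}\to\int_{(\partial\Omega)_T}a_+\Big(\av{\tg\,D\tf}+\cC\Big),\qquad
\frac{I^-}{\eps}\to\int_{(\partial\Omega)_T}a_-\Big(-\av{\tf\,D\tg}+\cC\Big).
\]
\end{lemma}

\begin{proof}
Consider $I^+$. For $x\in\partial\Omega\cap\Omega_\theta$ and $v\cdot n(x)<0$, put $\varphi(\tau)=(d-\theta)(x-\tau v)$. Then
\[
-\eps\le\varphi(0)<0,\qquad \varphi'(0)=|\nabla d(x)|\,|v\cdot n|+O(\eps|v|),\qquad |\varphi''|\le C|v|^2 .
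\]
Call $v$ \emph{steep} if $|v\cdot n|\ge B\sqrt\eps\,|v|$, and \emph{shallow} otherwise. Fix $B$ large, and in particular so that $2|\kappa a|<B^2$ for unit tangent vectors. By Taylor's formula, a steep backward ray leaves $\Omega_\theta$ at a time $\tb\le C\eps/|v\cdot n|$. Until then both $d$ and $d-\theta$ increase strictly along it. The open segment from $\xb$ to $x$ therefore lies in $A^+$. For fixed $v$, these segments are disjoint.

\emph{Steep velocities.} Write $\tf_\theta(t,x,v)$ as its value at the start of the segment plus the integral of $D\tf_\theta$ along it. On each such space-time segment let $\tg^\sharp$ be the value $\tg(t,x,v)$ at its end, and let $\tg^\sharp=0$ elsewhere. By (G4) and slicing, the steep part of $I^+$ equals
\begin{equation}\label{eq:steep}
\int_{A^+_T}\av{\tg^\sharp D\tf_\theta}
+\int_{(\partial\Omega_\theta\setminus\overline\Omega)_T}(j_\theta-j)\av{\tg^\sharp M(v\cdot n_\theta)_-}
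+\int_{A^+}\av{\tg^\sharp\,(f^0-F)}\Big|_{t=0}.
\end{equation}
The last term comes from segments cut off at time zero. It is $O(\eps^2)$ by~\eqref{eq:ends}.

Let points of $A^+_T$ or of $(\partial\Omega_\theta\setminus\overline\Omega)_T$ converge to $(t,x)$, and fix $v$. If $v\cdot n(x)<0$, the forward ray eventually reaches $\partial\Omega$ steeply after a time $O(\eps)$. If $v\cdot n(x)>0$, then eventually $\tg^\sharp=0$. By (C1) and~\eqref{eq:bc}, $\tg^\sharp\to\tg(t,x,v)$ for almost every $v$. This includes $t=T$, where $\tg=0$.

Consequently the velocity average in the second term of~\eqref{eq:steep} tends to zero uniformly, by the last identity in~\eqref{eq:bc}. That term is $o(\eps)$ by~\eqref{eq:Lip}. The argument of Section~\ref{sec:layer} applies to the first term. After division by $\eps$, it converges to $\int a_+\langle\tg D\tf\rangle$.

\emph{Shallow velocities.} Write $v=\bar v-\sqrt\eps\,p\,n(x)$, with $\bar v$ tangent and $p>0$. Then
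\[
(v\cdot n)_-\,dv=\eps\,p\,dp\,d\bar v,
\]
and shallow velocities have $p\le2B|\bar v|$ for small $\eps$. Since $\tg\tf_\theta$ has a Gaussian bound, dominated convergence reduces the problem to finding its limit for fixed $(t,x,\bar v,p)$. Points with $a(x)<0$ are eventually outside $\Omega_\theta$, so assume $a(x)\ge0$. With $\kappa=\kappa(x,\bar v)$,
\begin{equation}\label{eq:parabola}
\eps^{-1}\varphi(\sqrt\eps\,\tau)\to|\nabla d(x)|\,\big(-a+p\tau-\tfrac12\kappa\tau^2\big)\qquad\text{in }C^1_{\mathrm{loc}} .
\end{equation}

If $p^2>2\kappa_+a$, this polynomial is positive at some $\tau>0$, so $\tb=O(\sqrt\eps)$. Then $\tf_\theta(t,x,v)\to0$, because $Df_\theta$ is bounded, $F$ is continuous and $j_\theta\to j$ uniformly.

If $p^2<2\kappa_+a$, then $\kappa>0$, $a>0$ and $v$ is shallow. The function $\varphi$ is concave on an interval $[0,\tau_0]$ independent of $\eps$. By~\eqref{eq:parabola} it has a negative maximum there. Thus the ray misses the displaced wall, and $\tb\ge\tau_0$. In the forward direction, $d(x+\tau v)$ is concave on a fixed interval and has negative initial slope. So the forward exit time from $\Omega$ is also bounded away from zero. Lemma~\ref{lem:bitangent} and (C2) give
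\[
(\tg\tf_\theta)(t,x,v)\to(\tg\tf)(t,x,\bar v)
\]
for almost every such $(x,\bar v)$. Since
\[
\int_0^{\sqrt{2\kappa_+a}}p\,dp=\kappa_+a,
\]
the shallow part of $I^+/\eps$ tends to $\int a_+\cC$.

\emph{The term $I^-$.} Now follow the forward ray from $y\in\partial\Omega_\theta\cap\Omega$, with $\varphi(\tau)=d(y+\tau v)$. A steep ray crosses $A^-$. At its end $\tg$ vanishes, whether that end is on $\partial\Omega$ or at time $T$. Hence $\tg(t,y,v)$ is minus the integral of $D\tg$ along the segment, and no boundary terms arise. Carry the value $\tf_\theta(t,y,v)$ along the segment and argue as in Section~\ref{sec:layer}. The steep part of $I^-/\eps$ tends to $-\int a_-\langle\tf D\tg\rangle$.

For shallow rays, let $x$ be the projection of $y$ on $\partial\Omega$. Write $v=U\bar v+\sqrt\eps\,p\,n_\theta(y)$, where $U=\mathrm{Id}+O(\eps)$ is the smallest rotation taking $n(x)$ to $n_\theta(y)$. Then~\eqref{eq:parabola} holds with $a_-$ in place of $a$. If $p^2>2\kappa_+a_-$, the ray meets $\partial\Omega$ after a time $O(\sqrt\eps)$, and $\tg\to0$. If $p^2<2\kappa_+a_-$, both exit times are bounded away from zero and (C2) applies as before. The limit is $\int a_-\cC$.
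\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By~\eqref{eq:layer} and Lemma~\ref{lem:cross}, $\Delta^+/\eps$ tends to the right side of~\eqref{eq:hadamard} with $a_+$ in place of $a$. In the limit of $\Delta^-/\eps$, the coefficient of $a_-$ on $(\partial\Omega)_T$ is
\[
\av{\gamma Q(f,f)+\tg DF+(F+\tf)D\tg}-\cC .
\]
Here $F+\tf=f$, and~\eqref{eq:dual} gives
\[
\av{fD\tg}=-2\av{\gamma Q(f,f)}-\av{f(\ell+Dg)} .
\]
Also $\langle\gamma Q(f,f)\rangle=\langle\tg Q(f,f)\rangle$ by conservation of mass, and $F=jM$ near every point where $a\neq0$. The coefficient is therefore $-G$. Adding the two limits and using $a=a_+-a_-$ proves differentiability at $0$ and formula~\eqref{eq:hadamard}.

For small $\theta$, the assumptions also hold with $d-\theta$ in place of $d$ and $\beta/2$ in place of $\beta$. So $J$ is differentiable near $0$, with the corresponding formula on $\partial\Omega_\theta$. For the same reason it is enough to prove that $J'$ is continuous at $0$.

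Pull the formula back to $\partial\Omega$ and let $\theta\to0$. The geometric factors and, by (C1), the velocity moments converge uniformly. The functions $j_\theta$ and $g_\theta$ converge uniformly on $[0,T]\times\partial\Omega$ and have bounded variations. Their derivatives therefore converge weakly as measures on this compact set.

The curvature terms converge in $L^1$ by dominated convergence. Indeed, where $\kappa\le0$ the weight tends to zero. Where $\kappa>0$, the tangent rays of $\partial\Omega_\theta$ stay in the gas for a fixed time in both directions, so Lemma~\ref{lem:bitangent} and (C2) apply.

Thus the measures representing $J'(\theta)$ are bounded and converge weakly. The unit ball of $X$ is precompact in the uniform norm, so $J'(\theta)\to J'(0)$ in the norm of $X^*$. \qed

\section{Relationship between the continuous adjoint and the pathwise adjoint}\label{sec:dto}

The adjoint DSMC method of~\cite{CSY} differentiates one simulation with its random numbers frozen. We show that the same procedure fails for a shape parameter, even without collisions and with exact particle trajectories.

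Let $q=0$ and $\Omega=\{R<|x|<R_1\}$. The outer sphere absorbs all particles, and the inner sphere reflects diffusely at a constant temperature $T_w$. Let $f^0$ be a $C^1$ probability density with compact support in $\Omega\times\{|v|^2>4T_w\}$. Assume that $f^0$ is positive at some $(x,v)$ whose forward ray is tangent to the inner sphere. Let $T>T_0:=R_1/\sqrt{T_w}$. The heat delivered to the obstacle is
\[
H(R)=\int_0^T\!\!\int_{|x|=R}\av{\tfrac12|v|^2f\,v\cdot n}\,dS\,dt .
\]

The simulation draws $N$ independent particles $(x_i,v_i)$ from $f^0$. A particle that hits the obstacle is re-emitted with a velocity whose components in a local orthonormal frame are $\xi_i$. The $\xi_i$ are drawn independently from the Maxwellian flux and do not depend on $R$. Let $H_N(R)$ be the resulting mean energy loss per particle at the obstacle.

\begin{proposition}\label{prop:dto}
For every $N$, we have $\mathbb E H_N(R)=H(R)$, and $H_N'(R)=0$ almost surely. On the other hand,
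\begin{equation}\label{eq:example}
H'(R)=\frac1R\int_0^T\!\!\int_{|x|=R}\int_{v\cdot x=0}|v|^2\big(\tfrac12|v|^2-2T_w\big)f^0(x-tv,v)\,dv\,dS\,dt>0,
\end{equation}
and all of this derivative comes from the curvature term.
\end{proposition}

\begin{proof}
A particle hits the convex obstacle at most once, and does so before time $T_0$. Therefore
\[
H_N(R)=\frac1{2N}\sum_{i=1}^N\big(|v_i|^2-|\xi_i|^2\big)\,1\big\{x_i\cdot v_i<0,\ |x_i\times v_i|<R|v_i|\big\}.
\]
Since $\mathbb E|\xi_i|^2/2=2T_w$, its expectation is $H(R)$ by (G4). As a function of $R$ it is piecewise constant, and almost surely it has no jump at the given radius.

To compute $H'$, apply Remark~\ref{rem:wall} with $\psi=\frac12\chi(t)\zeta(x)|v|^2$. Here $\chi=1$ on $[0,T_0]$ and $\chi(T)=0$, while $\zeta$ equals $1$ near the inner sphere and $0$ near the outer one. Then $\gamma+\psi$ is constant along rays, and it vanishes at time $T$ and on leaving through the outer sphere. On the inner sphere this gives
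\[
\gamma=-\tfrac12\chi|v|^2\quad\text{for }v\cdot n\le0,\qquad g=-2T_w\chi .
\]

Increasing $R$ corresponds to $a=-1$. The initial terms vanish because $f^0=0$ at the wall. We have $f(\ell+Dg)=f\chi'(\frac12|v|^2-2T_w)=0$, because $f=0$ on the obstacle after time $T_0$. In $\langle(\gamma-g)D(jM)\rangle$ the tangential part is odd in $v$. The time part is a constant multiple of $\partial_tj$, whose time integral is zero. Only $\cC$ remains, with $\kappa=|v|^2/R$. Its part containing $jM$ vanishes, because
\[
\int_{\R^2}|v|^2\big(\tfrac12|v|^2-2T_w\big)e^{-|v|^2/2T_w}\,dv=0 .
\]
The part containing $f$ gives~\eqref{eq:example}.
\end{proof}

The example also checks the sign and the constant in~\eqref{eq:C}. Differentiating $\mathbb EH_N$ directly gives, for each $v$, the integral of $(\frac12|v|^2-2T_w)f^0$ over the half-cylinder $\{x\cdot v<0,\ |x\times v|=R|v|\}$. Its integral over $v$ is again~\eqref{eq:example}.

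\section{Conclusion}\label{sec:conclusion}

Under~\eqref{eq:kernel} and (A1)--(A4), objectives constrained by the time-dependent nonlinear Boltzmann equation are continuously differentiable with respect to the shape of diffuse walls, although the state and the adjoint may be discontinuous. One forward solve and one adjoint solve determine the whole gradient. The discontinuities enter through the curvature term~\eqref{eq:C}, which differentiation of a single particle history can miss entirely.

We have not treated steady flows, specular reflection, walls with corners, or kernels without angular cutoff. Nor have we proved convergence of a particle discretization of~\eqref{eq:hadamard}. The formula indicates what such a method should record: the wall functions $j$ and $g$, velocity moments at the wall, and the particles that narrowly miss it.

\appendix

\section{Geometry of tangent rays}

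\subsection{Proof of Lemma~\ref{lem:tube}}

We may assume that $\eta$ is small. Write $d_s=d-sV$, and let $L$ bound the Hessians of all the $d_s$. Suppose that $x$ lies in a chord of $\Omega_{sV}$ with direction $\omega$, or is its final point. Suppose also that $(s,x)$ is within $\eta$ of a point $(s',x')\in\Sigma_\omega$. Put
\[
\varphi(\tau)=d_s(x-\tau\omega),\qquad \hat\varphi(\tau)=d_{s'}(x'-\tau\omega).
\]
Then $|\varphi-\hat\varphi|+|\varphi'-\hat\varphi'|\le A\eta$ on $\R$, for a fixed constant $A$. Since $(s'V,x',\omega)$ is not regular, there is $\tau_*\ge0$ with $\hat\varphi\le0$ on $[0,\tau_*]$ and $\hat\varphi(\tau_*)=\hat\varphi'(\tau_*)=0$.

We claim that the closed chord contains a point $y$ with
\begin{equation}\label{eq:bad}
|d_s(y)|\le A\eta,\qquad |\omega\cdot\nabla d_s(y)|\le B\sqrt\eta,
\end{equation}
for a fixed constant $B$. If $\tau_*\le\tb$, take $y=x-\tau_*\omega$. Otherwise take $y=\xb$, and let $\mu=\varphi'(\tb)\ge0$. There is nothing to prove if $\mu\le2A\eta$. If $\mu>2A\eta$, then $\varphi'\ge\mu/2>A\eta$ on $[\tb,\tb+\mu/2L]$. This interval cannot contain $\tau_*$, so it lies before $\tau_*$, and $\varphi\le A\eta$ on it. Since $\varphi(\tb)=0$, we get $\mu^2/4L\le A\eta$. This proves the claim.

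Measure chords by $|\omega\cdot n_{sV}|\,dS\,d\omega$ at either endpoint; the two choices agree by (G4). The chords with an endpoint at which $|\omega\cdot\nabla d_s|\le(B+L)\sqrt\eta$ have measure $O(\eta)$.

On any other chord, a point satisfying~\eqref{eq:bad} is at distance at least $\sqrt\eta$ from both endpoints. The chord then contains a segment of length $\sqrt\eta$ on which
\[
|d_s(y)|\le C\eta,\qquad |\omega\cdot\nabla d_s(y)|\le C\sqrt\eta .
\]
The set of all such $(y,\omega)$ has measure $O(\eta^{3/2})$, because $|\nabla d_s|$ is bounded below near the wall. By (G4), these chords also have measure $O(\eta)$.

This bounds the boundary integral in the lemma. Chords have bounded length, so (G4) bounds the volume integral as well. \qed

\subsection{Proof of Lemma~\ref{lem:bitangent}}

The unit tangent bundle $\mathcal U$ of $\partial\Omega$ is a three-dimensional $C^1$ manifold. Oriented lines form the four-dimensional manifold of pairs $(p,\omega)$ with $|\omega|=1$ and $p\cdot\omega=0$. Consider the $C^1$ map
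\[
\Xi(x,\omega)=\big(x-(x\cdot\omega)\omega,\ \omega\big)
\]
from $\mathcal U$ to this manifold.

A vector $(\dot x,\dot\omega)$ in the kernel of its differential has $\dot\omega=0$ and $\dot x=c\,\omega$. Differentiating the constraint $\omega\cdot\nabla d(x)=0$ gives $c\,\kappa(x,\omega)=0$. So the open set $\mathcal U_0$ on which $\Xi$ is an immersion contains $\{\kappa\ne0\}$.

By the area formula, $\Xi(\mathcal U\setminus\mathcal U_0)$ has zero three-dimensional Hausdorff measure. Its preimage in $\mathcal U_0$ is null, since $\Xi$ is locally bi-Lipschitz there. It remains to consider lines tangent at two distinct points of $\mathcal U_0$.

Since $n(x)\cdot\dot x=0$, the image of the differential at $(x,\omega)\in\mathcal U_0$ is the kernel of the covector
\[
(\dot p,\dot\omega)\mapsto n(x)\cdot\big(\dot p+(x\cdot\omega)\dot\omega\big).
\]
Distinct points of one line have different values of $x\cdot\omega$, so their covectors are linearly independent. The two images therefore span the tangent space. By the implicit function theorem, the pairs of distinct points of $\mathcal U_0$ with the same image form a $C^1$ manifold of dimension $3+3-4=2$. Its projection to $\mathcal U_0$ is null. \qed

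\end{document}
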